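\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\V}{\ve{V}}
\newcommand{\W}{\ve{W}}
\renewcommand{\H}{\ve{H}}
\newcommand{\A}{\ve{A}}
\newcommand{\X}{\ve{X}}
\newcommand{\hh}{\ve{h}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Complexity of a descent step for nonnegative matrix factorization with the $\beta$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of one iteration of nonnegative matrix factorization (NMF) with the $\beta$-divergence on sparse $F\times N$ data. The algorithms of F\'evotte and Idier visit all $FN$ entries. When $\beta$ is a positive integer, the zeros can be skipped. We show that no other $\beta>0$ has such a shortcut. In exact arithmetic, their updates need $(F-1)N$ power evaluations, and \emph{every} monotone algorithm whose fixed points are stationary needs $\Omega(FN)$ operations, already at rank two. These bounds are unconditional. We then allow a relative error $\eps$ in the descent guarantee. Under the Orthogonal Vectors hypothesis, a step at logarithmic rank on $N\times N$ data needs time close to $N\min(N,\eps^{-1/2})$. Unconditionally, any summary of the dictionary that plays the role of the Gram matrix needs close to $1/\eps$ bits. Finally, we give a sampled majorization-minimization algorithm that is monotone with high probability and visits about $1/\eps$ zeros per column.
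\end{abstract}

\noindent{\small\textbf{Keywords:} Nonnegative matrix factorization (NMF), $\beta$-divergence, sparse data, majorization-minimization (MM), lower bounds.}

\section{Introduction}

Let $\V$ be a nonnegative $F\times N$ matrix. NMF with the $\beta$-divergence ($\beta$-NMF) looks for nonnegative factors $\W$ and $\H$, of sizes $F\times K$ and $K\times N$, that make
\begin{equation}\label{eq:cost}
\sum_{f,n} d_\beta\big(v_{fn}\,|\,[\W\H]_{fn}\big)
\end{equation}
small. The values $\beta=2$ and $\beta=1$ give least squares and the Kullback-Leibler divergence. Values such as $0.5$ and $1.5$ are also common.

\citet{fi11} analyze three ways of updating one factor given the other: majorization-minimization (MM), also found by \citet{naka10}, a heuristic multiplicative rule, and majorization-equalization (ME). All three raise every entry of $\W\H$ to a power and cost $O(FKN)$ operations (their Section~4.5). They report that $\beta=2$ is markedly cheaper than $\beta=0.5$ or $1.5$, because a matrix product can then be reassociated (their Section~5.1).

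This difference becomes decisive when $\V$ has only $m\ll FN$ nonzero entries. An update then costs $O(Km+(F+N)K^2)$ for $\beta=2$ \citep{gg12}, and no more for $\beta=1$. For other losses, \citet{kh20} note that the gradient involves a dense array even when the data are sparse, and they turn to stochastic gradients. Recent $\beta$-NMF algorithms lower the constant in the cost of an iteration \citep{mgf23} or the number of iterations \citep{hlg24}, but for general $\beta$ they still form $\W\H$. To our knowledge, it was not known whether this is avoidable.

This paper shows that, for $\beta>0$, it is avoidable exactly when $\beta$ is an integer. Our main lower bounds assume only a descent property. They therefore cover other auxiliary functions, Newton-type steps and coordinate descent, and the method is never asked to return a gradient or a value of the criterion. We also show that a linear cost is recovered for all $\beta>0$ if a fixed tolerance is accepted. Table~\ref{tab:res} summarizes the results.

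\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\beta\in\{1,2,\dots\}$ & other $\beta>0$: lower bound & other $\beta>0$: upper bound\\
\hline
Exact monotone step & $Km+(F+N)K^\beta$ & $FN$ (Thms.~\ref{th:ratio}, \ref{th:any}) & $FKN$\\
Step with tolerance $N^{-\alpha}$ & $N$ & $N^{1+\min(\alpha/2,1)}$ (Thm.~\ref{th:time}) & $N^{1+\min(\alpha,1)}$ (Thm.~\ref{th:alg})\\
Summary of $\W$, tolerance $\eps$ & $K^\beta$ & $1/\eps$ (Thm.~\ref{th:space}) & $1/\eps$ (Sec.~\ref{sec:impl})\\
\hline
\end{tabular}
\caption{Orders of magnitude. The second row takes $F\le N$ and $m=O(KN)$, and holds the only conditional bound. The last two rows omit powers of $K$, logarithms and arbitrarily small losses in the exponent.}
\label{tab:res}
\end{table}

Section~\ref{sec:prelim} specifies the task and the hard instances. Sections~\ref{sec:exact} and~\ref{sec:finite} prove the lower bounds in exact arithmetic and in finite precision. Section~\ref{sec:alg} describes the sampled algorithm, and Section~\ref{sec:conc} lists what remains open.

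\section{Preliminaries}\label{sec:prelim}

\subsection{The $\beta$-divergence and its auxiliary function}

For $\beta\notin\{0,1\}$ let
\[
d_\beta(x|y)=\frac{x^\beta}{\beta(\beta-1)}+\frac{y^\beta}{\beta}-\frac{xy^{\beta-1}}{\beta-1},
\]
and let $d_1(x|y)=x\log(x/y)-x+y$. The divergence is nonnegative, homogeneous of degree $\beta$, and has derivative $y^{\beta-2}(y-x)$ in $y$. Zeros in the data have finite cost only when $\beta>0$, and then $d_\beta(0|y)=y^\beta/\beta$. We fix $\beta>0$ throughout, and constants may depend on it.

Let $C(\H)$ be the criterion~\eqref{eq:cost} for fixed $\W$, and let $y_{fn}=[\W\H]_{fn}$. We assume that the current iterate $\H$ is positive and that $\W$ has no zero row or column. Put
\[
\mu_{kn}=h_{kn}\sum_f w_{fk}\,y_{fn}^{\beta-1},\qquad
\nu_{kn}=h_{kn}\sum_f w_{fk}\,v_{fn}\,y_{fn}^{\beta-2},
\]
so that $h_{kn}\nabla_{kn}C=\mu_{kn}-\nu_{kn}$. Let $\beta_+=\max(\beta,1)$, $\beta_-=\min(\beta-1,1)$ and $\gamma=1/(\beta_+-\beta_-)\le1$. Let $\psi_s(u)=(u^s-1)/s$, with $\psi_0=\log$. In this notation, Theorem~1 of \citet{fi11} states that if $h'_{kn}=h_{kn}u_{kn}$, then
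\begin{equation}\label{eq:aux}
C(\H')-C(\H)\le\sum_{k,n}\big[\mu_{kn}\psi_{\beta_+}(u_{kn})-\nu_{kn}\psi_{\beta_-}(u_{kn})\big].
\end{equation}
When $\nu_{kn}=0$ the second term is absent, and $u_{kn}=0$ is allowed by continuity. The MM update minimizes the right side, with $u_{kn}=(\nu_{kn}/\mu_{kn})^\gamma$.

\begin{lemma}\label{lem:gain}
If $\mu>0$, $\nu\ge0$ and $u=(\nu/\mu)^\gamma$, then $\mu\psi_{\beta_+}(u)-\nu\psi_{\beta_-}(u)\le-\frac\gamma2(\sqrt\mu-\sqrt\nu)^2$.
\end{lemma}
\begin{proof}
By homogeneity and continuity, take $\mu=1$ and $\nu=r>0$. Call the left side $-g(r)$. Then $g(1)=g'(1)=0$ and $g''(r)=\gamma r^{\gamma\beta_--1}$, where $-1/2<\gamma\beta_-\le1$. For $r\ge1$ we have $g''\ge\gamma r^{-3/2}$, so $g\ge2\gamma(\sqrt r-1)^2$. For $r\le1$ we have $g''\ge\gamma$, so $g\ge\frac\gamma2(1-r)^2\ge\frac\gamma2(1-\sqrt r)^2$.
\end{proof}

\subsection{Task}

\paragraph{Descent steps} We are given $\W$, $\H$ and the list of nonzero entries of $\V$, and must update $\H$. Updating $\W$ is the transposed problem. The distance to stationarity is measured by
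\[
R(\H)=\sum_{k,n}\big(\sqrt{\mu_{kn}}-\sqrt{\nu_{kn}}\big)^2,
\]
which vanishes exactly when $\nabla C(\H)=0$.

\begin{definition}[$(\rho,\eps)$-step]
Let $0<\rho\le1$ and $0\le\eps\le1/2$. A matrix $\H'\ge0$ is a $(\rho,\eps)$-step from $\H$ if
\[
C(\H')\le C(\H)-\rho R(\H)+\eps\,C(\H).
\]
\end{definition}

By~\eqref{eq:aux} and Lemma~\ref{lem:gain}, the MM update is a $(\gamma/2,0)$-step. It follows that any $\H'$ with $C(\H')\le(1+\eps)\inf C$ is a $(\gamma/2,\eps)$-step. Lower bounds for steps thus apply to approximate solvers of the subproblem in $\H$, including in the convex range $1<\beta<2$.

\paragraph{Integer values of $\beta$} The numbers $\nu_{kn}$ always cost $O(K(m+N))$. If $\beta$ is a positive integer and $\ve w_f$ denotes row $f$ of $\W$, then
\begin{equation}\label{eq:tensor}
\mu_{kn}=h_{kn}\Big\langle\sum_f w_{fk}\,\ve w_f^{\otimes(\beta-1)},\ \hh_n^{\otimes(\beta-1)}\Big\rangle .
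\end{equation}
This is the usual expansion of a polynomial kernel. It gives the MM update in $O(Km+(F+N)K^\beta)$ operations, using a summary of $\W$ made of $K^\beta$ numbers. For $\beta=2$ the summary is the Gram matrix $\W^T\W$.

\subsection{Anchored instances}

We call an instance \emph{anchored} if
\[
\W=\begin{bmatrix}\ve I_K\\ \A\end{bmatrix},\qquad \V=\begin{bmatrix}\X\\ \ve 0\end{bmatrix},
\]
where $\X$ is a positive $K\times N$ matrix. Thus $m=KN$. If $\ve a_f$ are the rows of $\A$, the criterion of one column is
\[
C(\hh)=\sum_k d_\beta(x_k|h_k)+\Phi(\hh),\qquad \Phi(\hh)=\frac1\beta\sum_f(\ve a_f\cdot\hh)^\beta .
\]
Given $\hh$ and a guess $\ve g\ge0$ of $\nabla\Phi(\hh)$, we choose the data so that the gradient is the error of the guess:
\begin{equation}\label{eq:anchor}
x_k=h_k+h_k^{2-\beta}g_k\quad\Longrightarrow\quad\nabla C(\hh)=\nabla\Phi(\hh)-\ve g .
\end{equation}

\begin{lemma}\label{lem:anchor}
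Let $\sigma=1/(8\beta+16)$. There are $c_1,c_2,c_3\ge1$, depending only on $\beta$, with the following property. Let $K\ge2$, $0<t\le1$, $P=K/t$, $B=P^{c_3}$ and $\mathcal G=[0,P^{-c_2}]^K$. Suppose that $\hh\in[t,2]^K$, $\sum_f\|\ve a_f\|_1^\beta\le P^{-c_1}$ and $\ve g\in\mathcal G$, and define $\ve x$ by~\eqref{eq:anchor}. Let $\mathcal N$ be the set of $\hh'$ with $|h'_k/h_k-1|\le\sigma$ for all $k$. Then
\begin{itemize}
\item[(i)] $\nabla\Phi(\hh)\in\mathcal G$, $C(\hh)\le1$ and $R(\hh)\ge\|\nabla C(\hh)\|^2/B$;
\item[(ii)] $C(\hh')\ge C(\hh)+\nabla C(\hh)\cdot(\hh'-\hh)+\|\hh'-\hh\|^2/(2B)$ for $\hh'\in\mathcal N$;
\item[(iii)] $C(\hh')>C(\hh)$ for nonnegative $\hh'\notin\mathcal N$.
\end{itemize}
\end{lemma}
\begin{proof}
Below, $c$ is a large constant that depends on $\beta$ but not on $c_1,c_2,c_3$. Since $P\ge2$, powers of $P$ absorb constant factors. On $\mathcal N$ we have $t\|\ve a_f\|_1/2\le\ve a_f\cdot\hh'\le3\|\ve a_f\|_1$. Hence $\Phi$ and the norms of its gradient and Hessian are at most $P^{c-c_1}$ there.

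For large $c_2$ we have $1\le x_k/h_k\le1+\sigma/2$. On $\mathcal N$ this gives $|1-x_k/h'_k|\le2\sigma$, and so
\[
d''_\beta(x_k|h'_k)=(h'_k)^{\beta-2}\big[1+(\beta-2)(1-x_k/h'_k)\big]\ge\tfrac34(h'_k)^{\beta-2}\ge P^{-c}.
\]
For large $c_1$ and $c_3$, the Hessian of $C$ is therefore at least $\ve I/B$ on $\mathcal N$, which proves (ii).

The function $d_\beta(x|\cdot)$ is monotone on each side of $x$. Outside $\mathcal N$ we thus have
\[
C(\hh')\ge t^\beta\min\{d_\beta(\xi|1\pm\sigma):1\le\xi\le1+\sigma/2\}\ge P^{-c},
\]
whereas $C(\hh)\le P^{c-2c_2}+P^{c-c_1}$. Taking $c_2$ and then $c_1$ large proves (iii) and the first two claims of (i). The last claim follows from $\mu_k,\nu_k\le P^c$ and $(\sqrt{\mu_k}-\sqrt{\nu_k})^2=h_k^2(\nabla_kC)^2/(\sqrt{\mu_k}+\sqrt{\nu_k})^2$.
\end{proof}

The zero rows of $\V$ are only a convenience. With $O(FK)$ operations one may append the column $\ve 1$ to $\H$ and the positive column $\W\ve 1$ to $\V$. This column is fitted exactly, so it changes neither $C(\H)$ nor $R(\H)$, and moving it increases the criterion.

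\section{Lower bounds in exact arithmetic}\label{sec:exact}

In this section we first count the powers needed by the known updates, and then treat arbitrary monotone algorithms.

\subsection{Definition of a program}

\begin{definition}[Program]
Fix the dimensions and the support of $\V$. A \emph{program} is a finite computation tree whose inputs are $\W$, $\H$ and the nonzero entries of $\V$. A node loads a real constant, performs one of $+,-,\times,/$, branches on the sign ($-$, $0$ or $+$) of a value, or makes a \emph{call}. A call returns $\exp x$, $\log x$ or $x^a$, where $a$ is a real constant and $x>0$ in the last two cases. The \emph{time} on an input is the number of nodes visited.
\end{definition}

Suppose that the inputs depend analytically on a parameter in an open set. Then there is a ball on which a single path is followed and all computed values are analytic. Indeed, each tested function either vanishes identically or has a constant nonzero sign on a smaller ball.

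We work with fields of quotients of analytic functions on such a ball, all containing $\RR$. A field $L$ is \emph{differential} if it is closed under every partial derivative $\partial$. A nonzero function $e$ is \emph{hyperexponential} over $L$ if $\partial e/e\in L$ for every $\partial$. We write $L^*=L\setminus\{0\}$. The next facts are classical and belong to the Kolchin-Ostrowski theorem \citep{kol68}. We include short proofs.

\begin{lemma}\label{lem:ko}
Let $L$ be a differential field. Hyperexponential means hyperexponential over $L$.
\begin{itemize}
\item[(a)] Hyperexponential functions in distinct cosets of $L^*$ are linearly independent over $L$.
\item[(b)] If $\theta$ is hyperexponential, every hyperexponential $e\in L(\theta)$ lies in $\theta^jL^*$ for some $j\in\ZZ$.
\item[(c)] If all $\partial\theta$ lie in $L$, every hyperexponential $e\in L(\theta)$ lies in $L$.
\end{itemize}
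\end{lemma}
\begin{proof}
(a) Take a shortest relation, absorb its coefficients, and divide by the first term, to get $1+e_2+\dots+e_j=0$. Differentiation gives the shorter relation $\sum_{i\ge2}(\partial e_i/e_i)e_i=0$, which must be trivial. Then $e_2$ is constant, hence in the coset of $1$, a contradiction.

(b) Write $e\,p_1(\theta)=p_2(\theta)$ with polynomials over $L$ and $p_1(\theta)\ne0$. If the claim fails, the terms on the two sides lie in disjoint families of cosets. Grouping terms by coset, (a) forces $e\,p_1(\theta)=0$.

(c) Assume $\theta\notin L$. If $\theta$ had a minimal polynomial $Y^j+aY^{j-1}+\cdots$, differentiation would show that $j\theta+a$ is constant. So $\theta$ is transcendental. For real $s$, the shift $\theta\mapsto\theta+s$ is an automorphism of $L(\theta)$ over $L$ that commutes with each $\partial$. Hence $e(\theta+s)/e(\theta)$ is constant, and leading coefficients show that it equals $1$. A rational function invariant under all shifts does not depend on $\theta$.
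\end{proof}

\subsection{The MM, heuristic and ME updates}

These updates have the form $h'_{kn}=h_{kn}\varphi(r_{kn})$ with $r_{kn}=\nu_{kn}/\mu_{kn}$. For example, $\varphi(r)=r^\gamma$ for MM, $\varphi(r)=r$ for the heuristic, and $\varphi(r)=(\sqrt{1+8r}-1)^2/4$ for ME with $\beta=1/2$.

\begin{theorem}[Number of powers]\label{th:ratio}
Let $\beta\notin\ZZ$ and $K\ge2$, and fix any support of $\V$ with no empty column. Let $\varphi$ be $C^1$ with $\varphi'\ne0$ on an open interval. Let $\mathcal U$ be a nonempty open set of positive inputs on which all $r_{kn}$ lie in this interval. A program that returns $h_{kn}\varphi(r_{kn})$ on $\mathcal U$ makes at least $(F-1)N$ calls to powers or exponentials on a dense open subset of $\mathcal U$. For the heuristic update, $(F-1)N$ calls suffice.
\end{theorem}
\begin{proof}
Take any ball in $\mathcal U$ on which a single path is followed. Let $L_0$ be the field of rational functions of the inputs, and let $L_j=L_{j-1}(\theta_j)$, where $\theta_j$ is the result of call $j$. These fields are differential. The last one, $L$, contains the outputs.

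\smallskip\noindent\emph{The field $L$ contains the ratios of powers.} Fix a column and omit its index. Choose $f_0$ with $v_{f_0}>0$. Put $r=r_1$ and $\Lambda=\sum_fw_{f1}y_f^{\beta-1}$. For $f\ne f_0$, let $\partial_w=\partial/\partial w_{f2}$ and $\partial_v=\partial/\partial v_{f_0}$. Since $\varphi(r)\in L$, we have $\partial_wr/\partial_vr=\partial_w\varphi(r)/\partial_v\varphi(r)\in L$. The function $\partial_vr=w_{f_01}y_{f_0}^{\beta-2}/\Lambda$ does not depend on $v_{f_0}$, so $L$ also contains
\[
\partial_v\Big(\frac{\partial_wr}{\partial_vr}\Big)=\frac{\partial_w\partial_vr}{\partial_vr}=-(\beta-1)\,w_{f1}h_2\,\frac{y_f^{\beta-2}}{\Lambda}.
\]
Thus $y_f^\beta/\Lambda\in L$ for $f\ne f_0$. The same holds for $f_0$, because $\sum_fw_{f1}y_f^{\beta-1}/\Lambda=1$. Hence $e_{fn}=(y_{fn}/y_{1n})^\beta\in L$ for all $f\ge2$ and all $n$.

\smallskip\noindent\emph{Each call provides at most one of them.} Let $\Gamma=\ZZ^{(F-1)N}$, write $e^z=\prod e_{fn}^{z_{fn}}$ for $z\in\Gamma$, and let $\Gamma_j=\{z:e^z\in L_j\}$. Every $e^z$ is hyperexponential over $L_0$. By Lemma~\ref{lem:ko}, the group $\Gamma_j/\Gamma_{j-1}$ is cyclic when call $j$ is a power or an exponential, and trivial when it is a logarithm. If there are $s$ calls of the first kind, $\Gamma/\Gamma_0$ is therefore generated by $s$ elements.

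As $K\ge2$, the $y_{fn}$ are pairwise nonproportional irreducible polynomials. If $e^z$ is a rational function, comparing logarithmic derivatives shows that its order along $y_{fn}$ is $\beta z_{fn}$, which must be an integer. So $\Gamma_0=0$ if $\beta$ is irrational, and $\Gamma_0\subseteq b\Gamma$ if $\beta$ has denominator $b\ge2$. In both cases $\Gamma/\Gamma_0$ needs $(F-1)N$ generators.

For the last claim, note that $r_{kn}$ is a rational function of the inputs and the $e_{fn}$.
\end{proof}

\subsection{Arbitrary monotone algorithms}

Theorem~\ref{th:ratio} leaves room for another update, for instance one derived from a looser auxiliary function that is cheaper to build. To exclude this we need a degree bound. Its proof is the standard deformation argument of real algebraic geometry \citep{bpr06}.

\begin{lemma}\label{lem:deg}
Let $z^*$ be an isolated real solution of polynomial equations of degree at most $\Delta$ in $\ell$ unknowns, with coefficients in a field $\FF\subseteq\RR$. For every affine form $\lambda$ over $\FF$, the number $\lambda(z^*)$ has degree at most $(2\Delta+1)^\ell$ over $\FF$.
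\end{lemma}
\begin{proof}
Let $\Theta$ be the sum of the squares of the polynomials, and $\Theta_\tau=\Theta+\tau\sum_iz_i^{2\Delta+2}$. The equations $\nabla\Theta_\tau=0$ express each $z_i^{2\Delta+1}$ by terms of lower total degree. So the quotient of $\FF[\tau,1/\tau][z]$ by these equations is spanned over $\FF[\tau,1/\tau]$ by $(2\Delta+1)^\ell$ monomials. The Cayley-Hamilton theorem gives a monic polynomial $\chi(\tau,Y)$ of that degree in $Y$, with $\chi(\tau,\lambda(z))=0$ at every critical point $z$ of $\Theta_\tau$, for $\tau\neq0$. Multiply $\chi$ by a power of $\tau$ so that $\chi\in\FF[\tau,Y]$ and $\chi(0,\cdot)\ne0$. As $\tau\downarrow0$, the minimizers of $\Theta_\tau$ on a small closed ball around $z^*$ tend to $z^*$, so they are eventually critical points. Hence $\chi(0,\lambda(z^*))=0$.
\end{proof}

\begin{theorem}[Every monotone algorithm]\label{th:any}
Let $\beta\notin\ZZ$ and $2\le K<F$. Consider a program that, on every anchored instance, returns $\H'\ge0$ such that
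\[
C(\H')\le C(\H),\qquad\text{and}\qquad \H'\ne\H\ \text{ unless }\ \nabla C(\H)=0 .
\]
\begin{itemize}
\item[(a)] Suppose that $\beta$ is rational and that all calls are powers $x^{i/j}$, with integers satisfying $|i|+|j|\le\Delta$, where $\Delta\ge2$. Then some input takes time at least $(F-K)N/\log_2(2\Delta+1)-KN$.
\item[(b)] If $\beta$ is irrational, some input requires at least $(F-K)N$ calls.
\end{itemize}
\end{theorem}

For fixed $\Delta$, both bounds are $\Omega(FN)$ once $F/K$ exceeds a constant, while the input has size $O(K(F+N))$. The MM algorithm satisfies the hypotheses, with $\Delta$ depending only on $\beta$ in case (a).

\begin{proof}
Let $M=F-K$. Let $\mathcal U$ be the open set of pairs $p=(\A,\H)$ with $\A>0$, $\sum_f\|\ve a_f\|_1^\beta<K^{-c_1}$ and $1<h_{kn}<2$. Let $\X^*(p)$ be given by~\eqref{eq:anchor} with $\ve g_n=\nabla\Phi(\hh_n)$. If $\X=\X^*(p)$, Lemma~\ref{lem:anchor} with $t=1$ shows that $\H$ is the unique minimizer of $C$, so the program returns $\H$. For any other $\X$ the gradient is nonzero, so the program does not return $\H$.

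Fix $p$ and follow the path taken for $\X=\X^*(p)$. Let the vector of unknowns $z$ list the entries of $\X$ and the values computed on the path, and let $z^*(p)$ be its actual value. The \emph{path equations} consist of one equation for each computed value, one for each test with outcome $0$, and the equations stating that the output is $\H$. We claim that
\begin{equation}\label{eq:iso}
z^*(p)\ \text{is an isolated real solution of the path equations.}
\end{equation}
Indeed, a nearby solution has the same strict signs as $z^*(p)$. It is thus the record of an execution that returns $\H$. Its data must be $\X^*(p)$, and the data determine the other coordinates.

\smallskip\noindent\emph{Case 1: $\beta$ is rational, with denominator $b\ge2$.} Let $\FF_0$ be the field generated by the finitely many constants of the program. Choose $p\in\mathcal U$ with $h_{kn}=\zeta_{kn}^b$, where the positive numbers $\zeta_{kn}$ and $a_{fk}$ are algebraically independent over $\FF_0$. Let $\FF$ be the field they generate over $\FF_0$. After clearing denominators and roots, the path equations are polynomial of degree at most $\Delta$ over $\FF$. By Euler's identity,
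\[
\Sigma=\sum_{f,n}(\ve a_f\cdot\hh_n)^\beta=\sum_{k,n}h_{kn}^{\beta-1}(x^*_{kn}-h_{kn}),
\]
which is an affine form in $z^*$ over $\FF$.

The $MN$ polynomials $\ve a_f\cdot\hh_n=\sum_ka_{fk}\zeta_{kn}^b$ are pairwise nonproportional. They are absolutely irreducible, being linear in $\ve a_f$ with coprime coefficients. By Kummer theory, their $b$-th roots generate an extension of $\FF(e^{2\pi\mathrm i/b})$ with Galois group $(\ZZ/b)^{MN}$. The terms of $\Sigma$ are linearly independent over $\FF(e^{2\pi\mathrm i/b})$, and the group multiplies them by independent $b$-th roots of unity. So $\Sigma$ has $b^{MN}\ge2^{MN}$ distinct conjugates. If the path has $T$ nodes, Lemma~\ref{lem:deg} gives $2^{MN}\le(2\Delta+1)^{T+KN}$, which is (a).

\smallskip\noindent\emph{Case 2: $\beta$ is irrational.} Let $p$ range over a ball on which the path is fixed and $z^*(p)$ is analytic. Let $Z$ be the Zariski closure of the graph of $z^*$. It is irreducible, with function field $L=\RR(p,z^*(p))$, and it satisfies the polynomial path equations. Write the equations of the $s$ calls as $E_j=0$. For a call with argument $x$ and result $x'$, the function $E_j$ is $\log x'-x$, $x'-\log x$ or $\log x'-a\log x$. Each $dE_j$ has rational coefficients.

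The graph is Zariski dense in $Z$. It therefore contains a smooth point of $Z$ at which the map $\Psi=(p,E_1,\dots,E_s)$, restricted to $Z$, has its generic rank. Near this point, $Z$ is a real manifold of dimension $\operatorname{trdeg}_\RR L$ and $\Psi$ has constant rank. By~\eqref{eq:iso} the point is isolated in its fiber, so $\Psi$ is an immersion. This has two consequences. First,
\begin{equation}\label{eq:trdeg}
\operatorname{trdeg}_{\RR(p)}L\le s .
\end{equation}
Second, on $Z$ each $dz_i$ is a combination of the $dp$ and the $dE_j$ with coefficients in $L$. The $dE_j$ vanish along the graph. So the partial derivatives of $z^*$ lie in $L$, and $L$ is differential.

Now
\[
\frac{\partial x^*_{1n}}{\partial a_{f2}}=(\beta-1)\,a_{f1}h_{2n}\Big(\frac{\ve a_f\cdot\hh_n}{h_{1n}}\Big)^{\beta-2},
\]
so $L$ contains the $MN$ functions $(\ve a_f\cdot\hh_n/h_{1n})^\beta$. As in the proof of Theorem~\ref{th:ratio}, distinct monomials in these functions lie in distinct cosets of $\RR(p)^*$. By Lemma~\ref{lem:ko}(a) the functions are algebraically independent over $\RR(p)$. Then~\eqref{eq:trdeg} gives $s\ge MN$.
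\end{proof}

\paragraph{Connections with other works} Counting root extractions goes back to \citet{sy76}, who treated sums of pairwise distances. Theorem~\ref{th:ratio} is in that tradition. Degree arguments for computation trees are also classical \citep{bo83}. The additional difficulty in Theorem~\ref{th:any} is that the program has no prescribed function to compute. The hard function is recovered from its set of fixed points.

\section{Lower bounds in finite precision}\label{sec:finite}

The proof of Theorem~\ref{th:any} uses exact stationary points. In this section we show that the obstruction persists with a tolerance $\eps>0$ and inputs of logarithmic bit length.

\subsection{Counting with descent steps}

We first show that any routine for descent steps reveals the gradient. We write $\nabla\Phi(\H)$ for the matrix with columns $\nabla\Phi(\hh_n)$, and we use Frobenius norms.

\begin{lemma}\label{lem:learn}
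Let $\A$ and the columns of $\H$ be as in Lemma~\ref{lem:anchor}. From $O(B^2\rho^{-1}\log(1/\eps))$ arbitrary $(\rho,\eps)$-steps from $\H$, with adaptively chosen data $\X$, one can compute $\ve G$ with
\[
\|\ve G-\nabla\Phi(\H)\|^2\le2\eps NB/\rho .
\]
The procedure does not read $\A$ and uses $O(KN)$ further operations per step.
\end{lemma}
\begin{proof}
Start from $\ve G=0$. Given $\ve G$ with columns in $\mathcal G$, define $\X$ by~\eqref{eq:anchor}, so that $\ve E=\nabla\Phi(\H)-\ve G=\nabla C(\H)$. Obtain a step $\H'$. Reset to $\hh_n$ each column $\hh'_n$ that lies outside the corresponding set $\mathcal N$. By Lemma~\ref{lem:anchor}(iii), the result is still a $(\rho,\eps)$-step. With $\ve U=\H-\H'$, parts (i) and (ii) give
\[
\langle\ve E,\ve U\rangle\ge\frac{\|\ve U\|^2}{2B}+\frac\rho B\|\ve E\|^2-\eps N .
\]
Replace $\ve G$ by the columnwise projection of $\ve G+\ve U/B$ onto $\mathcal G$. The columns of $\nabla\Phi(\H)$ lie in $\mathcal G$, so the new squared error is at most
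\[
\|\ve E-\ve U/B\|^2\le\big(1-2\rho/B^2\big)\|\ve E\|^2+2\eps N/B .
\]
This recurrence has fixed point $\eps NB/\rho$, and initially $\|\ve E\|^2\le KN\le BN$.
\end{proof}

Next we use the singularity of $y^\beta$ at $0$ to turn gradients into counts. Let $[Q]=\{1,\dots,Q\}$, with $Q\ge2$. A \emph{box} of $[Q]^D$ is a product $Y=Y_1\times\dots\times Y_D$ of subsets of $[Q]$. For a list $\mathcal A$ of at most $M$ points of $[Q]^D$, let $\kappa(Y)$ be the number of its points in $Y$.

\begin{lemma}\label{lem:count}
Let $\beta\notin\ZZ$. Fix $\rho$ and an integer $J>\beta$, on which the implied constants may depend. Let $K=DQ$. There are $c_4$, depending only on $\beta$, and $P=O(K^2M^{1/(J-\beta)})$ with the following property. For any boxes $Y^{(1)},\dots,Y^{(N)}$, a sequence of $O(P^{c_4}\log(1/\eps))$ arbitrary $(\rho,\eps)$-steps on suitable anchored instances yields integers $\hat\kappa_n\in[0,M]$ with
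\[
\frac1N\sum_n\big(\hat\kappa_n-\kappa(Y^{(n)})\big)^2=O(M^2P^{c_4}\eps).
\]
These instances share one matrix $\A$, with $K$ columns and at most $M$ rows, that does not depend on the boxes. The list $\mathcal A$ is used only to build $\A$.
\end{lemma}
\begin{proof}
Let $t$ be the largest power of two with $(J+1)Dt\le(4M)^{-1/(J-\beta)}$. Put $P=K/t$ and $\tau=Dt$. Let $\lambda$ be the largest power of two with $M(\lambda D)^\beta\le P^{-c_1}$. Index the $K$ coordinates by pairs $(j,i)\in[D]\times[Q]$.

Each point $a\in\mathcal A$ gives a row of $\A$ with entries $\lambda\,\mathbf 1[a_j=i]$. For $\ell=1,\dots,J+1$, each box $Y$ gives a column $\hh^\ell\in[t,2]^K$ with entries $\ell t+\mathbf 1[i\notin Y_j]$. Let $s_a$ be the number of $j$ with $a_j\notin Y_j$. By Euler's identity,
\[
\Sigma_\ell=\sum_{a\in\mathcal A}(\ell\tau+s_a)^\beta=\lambda^{-\beta}\,\hh^\ell\cdot\nabla\Phi(\hh^\ell).
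\]
Since $\lambda^{-\beta}\le(2D)^\beta MP^{c_1}$, Lemma~\ref{lem:learn} estimates each $\Sigma_\ell$ with mean squared error $O(M^2P^c\eps)$ over the $N$ boxes, where $c$ depends only on $\beta$.

Let $(\beta)_J=\beta(\beta-1)\cdots(\beta-J+1)$, which is nonzero because $\beta\notin\ZZ$. By the mean value theorem, the $J$-th forward difference of $\ell\mapsto(\ell\tau+s)^\beta$ at $\ell=1$ is
\[
\omega_s=(\beta)_J\,\tau^J(\xi\tau+s)^{\beta-J}\qquad\text{for some }\xi\in(1,J+1).
\]
Thus $|\omega_0|\ge|(\beta)_J|\,\tau^\beta(J+1)^{\beta-J}$, and for $s\ge1$,
\[
|\omega_s/\omega_0|\le\big((J+1)\tau\big)^{J-\beta}\le1/(4M).
\]
A point lies in $Y$ exactly when $s_a=0$. So the $J$-th difference of $\Sigma_\ell$, divided by $\omega_0$, is within $1/4$ of $\kappa(Y)$.

Apply this formula to the estimates, and round to the nearest integer in $[0,M]$. If the estimation errors shift the formula by $e$, the rounded value is correct when $|e|<1/4$, and is always within $4|e|$ of $\kappa(Y)$. As $1/|\omega_0|=O(P^\beta)$, the lemma follows.
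\end{proof}

\subsection{Time}

The \emph{Orthogonal Vectors hypothesis} (OVH) states that for every $\delta>0$ there is $c_0$ such that no randomized algorithm decides in time $O(N^{2-\delta})$ whether two lists of $N$ binary vectors of dimension $c_0\log_2N$ contain an orthogonal pair, one vector from each list. It follows from the randomized Strong Exponential Time Hypothesis \citep{wil05}. In this subsection time is measured on a word RAM, and $\beta$ is rational or has digits computable in polynomial time.

\begin{theorem}[Time of an approximate step]\label{th:time}
Assume OVH. Fix $\beta\notin\ZZ$, $\rho\in(0,1]$ and $\alpha,\delta>0$. There is $c$ such that no algorithm computes a $(\rho,N^{-\alpha})$-step with probability at least $1-1/N$ in time
\[
O\big(N^{1+\min(\alpha/2,1)-\delta}\big)
\]
on all instances with $F\le N$, $K\le c\log N$, $m\le KN$ and entries of $c\log N$ bits.
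\end{theorem}

For $\alpha\ge2$, the cost $O(FKN)$ of the MM update is thus optimal in the exponent.

\begin{proof}
Put $\bar\alpha=\min(\alpha/2,1)$. We may assume $\delta<\bar\alpha$. Let $\eta=\delta/4$, and let $c_0$ be given by OVH for the exponent $2-\eta$. Suppose that the algorithm exists for a sufficiently large $c$.

\smallskip\noindent\emph{Reduction to parities.} Cut the $c_0\log_2N$ coordinates into $D$ blocks of at most $\log_2Q$ bits. A vector of the first list is then a point of $[Q]^D$. The points orthogonal to a vector of the second list form a box. Choose the constants $Q$ and $J$ so large that $2^DP^{c_4}=O(N^\eta)$ for all $M\le N$. Then $K=O(\log N)$.

Split the first list into $O(N/M)$ groups of at most $M=\lfloor N^{\bar\alpha-\eta}\rfloor$ points, and delete each point with probability $1/2$. If there is no orthogonal pair, all counts $\kappa(Y)$ are zero. If there is one, the corresponding count is odd with probability $1/2$. So it suffices to find, for each group, the parities of the $N$ counts.

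\smallskip\noindent\emph{From most columns to all columns.} In Lemma~\ref{lem:count} the fraction of wrong counts is $O(M^2P^{c_4}N^{-\alpha})=O(P^{c_4}N^{-2\eta})$. To spread these errors, choose for each box $Y$ and each $j$ an independent uniform subset $Y_j^0$ of $[Q]$. Let $Y_j^1$ be its symmetric difference with $Y_j$. Then
\[
\kappa(Y)\equiv\sum_{i\in\{0,1\}^D}\kappa\big(Y_1^{i_1}\times\dots\times Y_D^{i_D}\big)\pmod2 .
\]
For fixed $i$, the $N$ boxes on the right are independent and uniform. Apply Lemma~\ref{lem:count} to them in a random order, separately for each $i$. The position of a given box is uniform and independent of the list submitted. Its count is therefore wrong with probability $O(P^{c_4}N^{-2\eta})$, plus $O(P^{c_4}N^{-1}\log N)$ for failed steps. Summing over the $2^D$ values of $i$, each parity is wrong with probability $o(1)$. A majority over $O(\log N)$ repetitions makes all parities correct with high probability.

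\smallskip\noindent\emph{Precision and total time.} The entries of $\A$ and $\H$ are dyadic with $O(\log N)$ bits. Carry out the other computations to $O(\log N)$ bits, rounding $\X$ toward $\H$. With a large enough constant this adds at most $\eps N/B$ to the recurrence of Lemma~\ref{lem:learn}, and affects only constants. Up to logarithmic factors, the total time is
\[
(N/M)\cdot N^\eta\cdot N^{1+\bar\alpha-\delta}=O(N^{2-2\eta}),
\]
which contradicts the choice of $c_0$.
\end{proof}

\subsection{Memory}

We now ask whether anything can replace the Gram matrix or the tensor in~\eqref{eq:tensor}. A \emph{summary} is a randomized map from $\A$ to a string of bits, together with a decoder. For any fixed columns $\ve x$ and $\hh$, the decoder sees only $\ve x$, $\hh$ and the string. It must return a $(\rho,\eps)$-step for the anchored instance with probability at least $1-\eps$. Running time is unrestricted.

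\begin{theorem}[Size of a summary]\label{th:space}
Fix $\beta\notin\ZZ$, $\rho\in(0,1]$ and $\delta\in(0,1)$. For all small $\eps$ there is $K\le\eps^{-\delta}$ such that every summary for matrices with $K$ columns, at most $1/\eps$ rows and entries of $O(\log(1/\eps))$ bits has at least $\eps^{-1+\delta}$ bits.
\end{theorem}
\begin{proof}
Let $Q=\lfloor\eps^{-(1-\delta/2)/D}\rfloor$ and $M=Q^D=\Theta(\eps^{-1+\delta/2})$. Choose the constants $D$ and $J$ so large that $K\le\eps^{-\delta}$ and $P^{c_4}\log(1/\eps)=O(\eps^{-\delta/4})$. Let $\mathcal A$ be a uniformly random subset of $[Q]^D$.

Lemma~\ref{lem:count} with $N=1$ uses $T=O(\eps^{-\delta/4})$ steps. Draw $T$ independent summaries of $\A$, one for each step, and use them to compute $\hat\kappa(Y)\in[0,M]$ for every box $Y$. Given $\mathcal A$, the input of a step is independent of the summary used for it. For a given $Y$, all steps thus succeed with probability at least $1-T\eps$. Hence, uniformly in $Y$,
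\[
\mathbb E\big(\hat\kappa(Y)-\kappa(Y)\big)^2=O(M^2\eps^{1-\delta/4})=o(M).
\]

Describe a box by signs $s_{ji}$, equal to $1$ if $i\in Y_j$ and to $-1$ otherwise. Then $\kappa=\sum_{a\in\mathcal A}\prod_j(1+s_{ja_j})/2$. For a uniform box the functions $\chi_a=\prod_js_{ja_j}$, $a\in[Q]^D$, are orthonormal, and $\langle\kappa,\chi_a\rangle=2^{-D}\mathbf 1[a\in\mathcal A]$. Bessel's inequality gives
\[
\mathbb E\sum_a\big(2^D\langle\hat\kappa,\chi_a\rangle-\mathbf 1[a\in\mathcal A]\big)^2=o(M).
\]
Thresholding at $1/2$ recovers the $M$ independent bits that define $\mathcal A$, with $o(M)$ errors on average. By Fano's inequality the $T$ summaries hold at least $(1-o(1))M$ bits in total. Each therefore has $\Omega(\eps^{-1+3\delta/4})$ bits.
\end{proof}

\paragraph{Connections with other works} Conditional hardness of kernel computations at high accuracy is due to \citet{bis17} and \citet{acss20}. The latter also identify closeness to a polynomial as the dividing line. \citet{sswz23} prove quadratic hardness for low-rank approximation of, and multiplication by, the entrywise power $|\ve U\ve U'|^p$ of a thin product, for odd $p$. \citet{lww20} prove that estimating $\|\A\hh\|_p$ within $1\pm\eps$ from a summary needs about $\eps^{-2}$ bits unless $p$ is a positive even integer. They also use heavily weighted identity rows, like our anchors, to pass to the optimal value of a regression. The last two works use signed entries, and for nonnegative factors odd exponents are easy, by~\eqref{eq:tensor}.

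Theorems~\ref{th:time} and~\ref{th:space} use nonnegative instances. They apply to a routine that only returns a better point, with a tolerance that in Theorem~\ref{th:time} is shared by all columns. The randomization of the boxes is a random self-reduction, a device used in fine-grained complexity by \citet{brsv17}. The decoding in Theorem~\ref{th:space} is close to the bounds for itemset sketches of \citet{lmtu16}.

\section{A sampled MM algorithm}\label{sec:alg}

In this section we show that a fixed tolerance restores a linear cost for every $\beta>0$. Treating zeros and nonzeros separately follows \citet{kh20}, who sample uniformly within each class to form stochastic gradients. Here the zeros are drawn by importance, and the step is shortened according to a confidence interval, which preserves monotonicity.

\subsection{Update and descent guarantee}

Fix $\eps>0$ and a failure probability $\delta\in(0,1)$. Let
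\[
S=\big\lceil2\beta K^{1+|\beta-1|}\eps^{-1}\log(2KN/\delta)\big\rceil .
\]
Treat each column as follows, omitting its index. Let $\mathcal Z=\{f:v_f=0\}$, and put
\[
q_f=\sum_k(w_{fk}h_k)^\beta,\qquad q=\sum_{f\in\mathcal Z}q_f,\qquad \bar q=\max(1,K^{\beta-1})\,q,\qquad \tau^2=\frac{\bar q\log(2KN/\delta)}S .
\]
If $\mathcal Z$ is empty, use the MM update. Otherwise:
\begin{enumerate}
\item Draw $S$ independent rows from $\mathcal Z$, with probabilities $q_f/q$.
\item Let $\hat\mu_k$ be the exact contribution to $\mu_k$ of the rows outside $\mathcal Z$, plus the sample mean of $\xi_{fk}=q\,w_{fk}h_ky_f^{\beta-1}/q_f$.
\item Let $\sqrt{\bar\mu_k}$ be the point of $[\sqrt{\hat\mu_k}-\tau,\sqrt{\hat\mu_k}+\tau]$ nearest to $\sqrt{\nu_k}$.
\item Set $h'_k=h_ku_k$, where $u_k=(\nu_k/\bar\mu_k)^\gamma$, and $u_k=1$ if $\bar\mu_k=\nu_k$.
\end{enumerate}

\begin{theorem}[Sampled MM]\label{th:alg}
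For every $\beta>0$, with probability at least $1-\delta$, the result satisfies $C(\H')\le C(\H)$ and is a $(\gamma/4,\eps)$-step. It is computed in $O\big(K(m+F)+NS(K+\log F)\big)$ operations.
\end{theorem}
\begin{proof}
We have $\min(1,K^{\beta-1})\,q_f\le y_f^\beta\le\max(1,K^{\beta-1})\,q_f$. Hence $0\le\xi_{fk}\le\bar q$, and
\begin{equation}\label{eq:qbar}
\bar q\le K^{|\beta-1|}\sum_{f\in\mathcal Z}y_f^\beta\le\beta K^{|\beta-1|}C(\hh).
\end{equation}
The mean of $\xi_{fk}$ is the contribution of $\mathcal Z$ to $\mu_k$. By the Chernoff bound, an average of $S$ independent variables in $[0,\bar q]$ with mean $x_0$ passes a level $x$, on either side of $x_0$, with probability at most $\exp(-S\,d_1(x|x_0)/\bar q)$. Also $d_1(x|x_0)\ge(\sqrt x-\sqrt{x_0})^2$. Adding the exact contribution of the other rows can only reduce a difference of square roots. So, with probability at least $1-\delta$, we have $|\sqrt{\hat\mu_k}-\sqrt{\mu_k}|\le\tau$ for all $k$ and all columns.

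On this event $\bar\mu_k$ lies between $\mu_k$ and $\nu_k$, and $|\sqrt{\bar\mu_k}-\sqrt{\mu_k}|\le2\tau$. The first fact gives $(\mu_k-\bar\mu_k)\psi_{\beta_+}(u_k)\le0$. We may therefore replace $\mu_k$ by $\bar\mu_k$ in~\eqref{eq:aux}, and Lemma~\ref{lem:gain} yields
\[
C(\hh')-C(\hh)\le-\frac\gamma2\sum_k\big(\sqrt{\bar\mu_k}-\sqrt{\nu_k}\big)^2\le-\frac\gamma4R(\hh)+2\gamma K\tau^2 .
\]
The middle term is nonpositive, which proves monotonicity. By~\eqref{eq:qbar} and the choice of $S$, we have $2\gamma K\tau^2\le\eps\,C(\hh)$. Summing over columns proves the guarantee. The operations are counted below.
\end{proof}

\subsection{Implementation and complexity}\label{sec:impl}

For each $k$, compute once the prefix sums over $f$ of $w_{fk}^\beta$, in $O(KF)$ operations in total. If a column has $m_n$ nonzeros, stored in order, then $\mathcal Z$ is a union of at most $m_n+1$ intervals. The sums of $(w_{fk}h_k)^\beta$ over each interval, for all $k$, cost $O(K(m_n+1))$, as do the exact contributions of the nonzeros. A draw selects a pair ($k$, interval) and then a row, by two binary searches. Evaluating the drawn row costs $O(K)$. This gives the count in Theorem~\ref{th:alg}.

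For anchored instances the rows can be drawn before $\hh$ is known. For each $k$, store the total $\sum_fa_{fk}^\beta$ and a list of $S$ rows drawn independently with probabilities proportional to $a_{fk}^\beta$. To draw from $q_f/q$, choose $k$ with probability proportional to $h_k^\beta\sum_fa_{fk}^\beta$ and take the next row of list $k$. With $N=1$ and $\delta=\eps$, this summary has $O(K^{3+|\beta-1|}\eps^{-1}\log(K/\eps))$ numbers. This matches the exponent of $\eps$ in Theorem~\ref{th:space}.

\section{Conclusions}\label{sec:conc}

We have examined how far the $O(FKN)$ cost of a $\beta$-NMF update can be lowered on sparse data. For positive integers $\beta$ the zeros can be skipped. For all other $\beta>0$ the findings are the following.
\begin{itemize}
\item The MM, heuristic and ME updates need $(F-1)N$ powers or exponentials, however sparse the data. The count is exact for the heuristic update.
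\item No other update avoids the product $FN$ in exact arithmetic. Monotonicity and stationarity of the fixed points already force $\Omega(FN)$ operations.
\item Under OVH, the cost remains essentially quadratic at tolerance $N^{-2}$, and no tolerance $N^{-\alpha}$ allows almost linear time. The sampled MM algorithm runs in almost linear time whenever $1/\eps$ and $K$ are $N^{o(1)}$.
\item There is no analogue of the Gram matrix. The size of a summary of the dictionary grows like $1/\eps$.
\end{itemize}

Three questions remain open. First, for tolerances $N^{-\alpha}$ with $0<\alpha<2$, we only locate the time exponent between $1+\alpha/2$ and $1+\min(\alpha,1)$. Second, for rational $\beta$, Theorem~\ref{th:any} allows only rational powers as calls, and we do not know whether exponentials and logarithms would help an arbitrary algorithm. Third, our bounds concern one update from an arbitrary pair $(\W,\H)$. They do not exclude savings amortized over the many iterations of a single run.

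\end{document}
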